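# Iterating the interval distribution: Gaussian limits for Turnbull's algorithm below $n^{2/3}$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an event is detected only at clinical visits, its time is known up to an interval. García Meixide, Kosorok and Matabuena calibrate predictions for such data by spreading each observation over its interval according to a working model. The resulting process is asymptotically Gaussian, but it is biased when the model is wrong. Repeating the operation gives Turnbull's algorithm, whose limit needs no model but has non-Gaussian errors of order $n^{-1/3}$. We determine what happens in between. For smooth designs with separated visits, and from any smooth positive start, the $k$-th iterate is asymptotically normal around the true distribution function when $n^{2/5}\lesssim k\le n^{2/3-\varepsilon}$. Its asymptotic variance is an explicit multiple of $\sqrt k/n$, and the ordinary bootstrap is consistent. This yields tolerance bounds with asymptotically exact confidence under a misspecified working model. The exponent $2/3$ is sharp: for $k\gg n^{2/3}\log n$, the iterate agrees to first order in $L^1$ with the nonparametric maximum likelihood estimator.

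## 1 Introduction

Seroconversion, the onset of diabetes and many other clinical events are discovered only when the patient is examined. The record gives the last negative and the first positive examination, and the event time $T$ lies between them. From $n$ such records, a clinician may want a date before which at most 10% of future patients will have the event, together with a statement of how far that date can be trusted.

García Meixide, Kosorok and Matabuena (2024) approach this problem through the *interval distribution*. They transform the endpoints by a fitted distribution function and spread the mass of each observation uniformly between the transformed endpoints. They prove a Donsker theorem for the resulting process, and they propose tolerance regions by resampling as future work. Their coverage guarantees rely on the fitted distribution being correct in the limit.

The classical alternative is the nonparametric maximum likelihood estimator (NPMLE). It needs no working model, but it converges slowly, its limit law is not normal, and naive resampling is unreliable for it.

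These two methods are the two ends of one algorithm. The interval distribution is the first step of Turnbull's (1976) self-consistency iteration, and the NPMLE is what that iteration is designed to reach. We show that a long stretch of the path between them has the advantages of both.

Our contributions are the following.

1. **Limit theory:** after $k$ steps from a wrong model, with $n^{2/5}\lesssim k\le n^{2/3-\varepsilon}$, the error is asymptotically normal with mean zero and order $k^{1/4}n^{-1/2}$.
2. **Resampling:** in the same range the ordinary bootstrap is consistent, and it gives tolerance bounds with asymptotically exact confidence.
3. **A sharp exponent:** beyond $n^{2/3}\log n$ steps the iterate inherits the behaviour of the NPMLE.

### 1.1 Paper structure

Section 1.2 reviews earlier work. Section 2 gives the algorithm, the assumptions and the results, and Section 3 discusses their limits. All proofs are in the appendices.

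### 1.2 Related work

The NPMLE has a Chernoff limit at rate $n^{1/3}$ for current status data (Groeneboom and Wellner, 1992) and for two separated visits (Groeneboom, 1996). Abrevaya and Huang (2005) and Kosorok (2008) show that the ordinary bootstrap fails for cube-root estimators. Sen and Xu (2015) show that model-based resampling from the NPMLE fails too, and they repair it by smoothing.

Kernel smoothing gives normal limits at rate $n^{2/5}$, with an asymptotic bias. Groeneboom, Jongbloed and Witte (2010) prove this for current status data, and Groeneboom and Hendrickx (2017) treat the bootstrap in that model. The closest result to ours is that of Groeneboom (2014), who maximizes a smoothed likelihood under two separated visits. The estimator studied here uses no kernel: it is the classical algorithm, interrupted.

On the predictive side, Candès, Lei and Ren (2023) construct conformal lower bounds under right censoring. Liu, de Paula and Tamer (2025) cover the whole observed interval, which requires no assumption on the visits. Loots and Coolen (2026) anchor predictive bounds to the self-consistent estimator.

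The idea of stopping EM early is old. It is common in emission tomography, and Laird and Louis (1991) proposed it for mixing distributions. Resmerita, Engl and Iusem (2007) study it as a regularization method, and Mordant et al. (2026) give a recent discussion. For linear iterations, the number of steps is known to act as an inverse bandwidth (Bühlmann and Yu, 2003). To our knowledge, no limit distribution was available for Turnbull's algorithm stopped after a growing number of steps but before convergence.

Our proof borrows the information inequality of Csiszár and Tusnády (1984) and the inversion of the information operator used by Geskus and Groeneboom (1996). It also uses the classical Liouville change of variables.

## 2 Predictive bounds from the iterated interval distribution

### 2.1 Setup and notation

Let $T>0$ have distribution function $F$. The visits of a subject cut $(0,\infty)$ into cells, and we observe only the cell $I=(L,U]$ that contains $T$. Left censoring corresponds to $L=0$ and right censoring to $U=\infty$. The sample $I_1,\dots,I_n$ is i.i.d. with law $P$ and empirical measure $P_n$. For a function $G$ we write $G(I)=G(U)-G(L)$.

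Starting from a working distribution function $F_0$, define
$$
F_{j+1}(t)=\frac1n\sum_{i=1}^n\left[\frac{F_j(t)-F_j(L_i)}{F_j(U_i)-F_j(L_i)}\right]_0^1, \tag{1}
$$
where $[\,\cdot\,]_0^1$ truncates to $[0,1]$. Thus $F_1(t)$ is the interval distribution built from $F_0$, evaluated at $F_0(t)$.

> **Algorithm 1.** Input: the intervals, $F_0$, levels $\alpha,\alpha'\in(0,1)$, and $k$ (for example $k=\lceil\sqrt n\,\rceil$).
>
> 1. Apply (1) $k$ times, and set $\hat t_\alpha=\inf\{t:F_k(t)\ge\alpha\}$.
> 2. Draw $n$ intervals with replacement, with empirical measure $P_n^*$. Repeat step 1 from the same $F_0$ to obtain $F_k^*$ and $\hat t^*_\alpha$.
> 3. Return the predictive bound $\hat t_\alpha$ and the tolerance bound $\widehat L$, defined as the $\alpha'$-quantile of the bootstrap law of $\hat t^*_\alpha$.

**Assumption 1.** The visits form a random finite set independent of $T$. They lie in a window $[a,b]\subset(0,\infty)$, and any two visits of a subject are at least $\eta>0$ apart.

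Let $\gamma$ be the mean measure of the cells of one subject. Write $\gamma_0(u)$, $\gamma_1(l)$ and $\gamma_2(l,u)$ for its densities on cells of the forms $(0,u]$, $(l,\infty)$ and $(l,u]$. Extend $\gamma_2$ symmetrically to $[a,b]^2$; it vanishes near the diagonal.

**Assumption 2.** These densities exist and are $C^2$. We have $0<F(a)<F(b)<1$, and $F$ has a positive $C^2$ density $f$ on $[a,b]$. The local information
$$
\iota(t)=\frac1{f(t)}\left\{\frac{\gamma_0(t)}{F(t)}+\frac{\gamma_1(t)}{1-F(t)}+\int_a^b\frac{\gamma_2(t,y)}{|F(t)-F(y)|}\,dy\right\}
$$
is positive on $[a,b]$.

Positivity of $\iota$ means that visits occur throughout the window. The number of visits may be random, and current status data are the case of a single visit.

**Assumption 3.** The start $F_0$ has a density $f_0$ on $[a,b]$. The quantities $\log F_0(a)$, $\log\{1-F_0(b)\}$ and $\|\log f_0\|_{C^2[a,b]}$ are $O_P(1)$.

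The start may depend on the data and need not be close to $F$. A fixed exponential distribution is allowed.

### 2.2 Statistical theory: the iterated interval process

Assumptions 1–3 are in force throughout, $\varepsilon>0$ is fixed, and $k=k_n$ is deterministic.

#### 2.2.1 Asymptotic normality

Let $H_k$ be the function on $\mathbb R$ with Fourier transform $1-\{y^2/(1+y^2)\}^k$. Given $t\in(a,b)$, put $\bar H(y)=H_k\big(\int_t^y\sqrt\iota\,dF\big)$ for $y\in[a,b]$, and $\bar H(0)=\bar H(\infty)=0$. Define
$$
\Psi_{k,t}(I)=\iota(t)^{-1/2}\,\bar H(I)/F(I).
$$
The increments $\bar H(I)$ sum to zero over the cells of a subject, so $P\Psi_{k,t}=0$. The next result says that the iteration forgets its start and acts as a kernel smoother with bandwidth of order $k^{-1/2}$.

**Proposition 1.** Let $k\to\infty$ with $k\le n^{2/3-\varepsilon}$, and let $t_n\to t\in(a,b)$ be deterministic. Then
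$$
F_k(t_n)-F(t_n)=P_n\Psi_{k,t_n}+o_P\big(k^{1/4}n^{-1/2}+k^{-1}\big).
$$
The same holds with $(F_k^*,P_n^*)$ in place of $(F_k,P_n)$, under the joint law of the data and the resample.

**Theorem 1 (Asymptotic normality).** Suppose that $\liminf k/n^{2/5}>0$ and $k\le n^{2/3-\varepsilon}$. For deterministic $t_n\to t\in(a,b)$,
$$
\frac{F_k(t_n)-F(t_n)}{\sigma_n(t)}\rightsquigarrow N(0,1),\qquad \sigma_n^2(t)=\frac{2-\sqrt2}{\sqrt\pi}\cdot\frac1n\sqrt{\frac{k}{\iota(t)}} .
$$

Neither the centring nor the variance depends on $F_0$. At $k\asymp n^{2/5}$, the iterate attains the rate $n^{2/5}$ of the kernel estimators with no asymptotic bias.

#### 2.2.2 Bootstrapping the iterates

Let $\mathbb P^*$ denote probability given the data and $F_0$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Bootstrap validity).** For $k$ as in Theorem 1 and $t\in(a,b)$,
$$
\sup_y\big|\mathbb P^*\{F_k^*(t)-F_k(t)\le y\,\sigma_n(t)\}-\Phi(y)\big|\to0\quad\text{in probability}.
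$$

Given the data, a bound $\hat t$ is exceeded by a new event time with probability $1-F(\hat t\,)$. The next result describes this realized coverage.

**Corollary 1 (Predictive and tolerance bounds).** Let $k$ be as in Theorem 1, let $F(a)<\alpha<F(b)$, and put $t_\alpha=F^{-1}(\alpha)$. Then
$$
\frac{F(\hat t_\alpha)-\alpha}{\sigma_n(t_\alpha)}\rightsquigarrow N(0,1),\qquad \mathbb P\big\{1-F(\widehat L)\ge1-\alpha\big\}\to1-\alpha' .
$$

#### 2.2.3 The critical number of iterations

**Theorem 3 (Transition to the NPMLE).** If $k/(n^{2/3}\log n)\to\infty$, then for any NPMLE $\widehat F_n$,
$$
\int_a^b|F_k(t)-\widehat F_n(t)|\,dt=o_P(n^{-1/3}).
$$

For current status data, $n^{1/3}\{\widehat F_n(t)-F(t)\}$ has a Chernoff limit at each $t\in(a,b)$. By Theorem 3, every subsequence has a further subsequence along which $F_k(t)$ has that same limit for almost every $t$. Hence the exponent $2/3$ in Theorem 1 cannot be increased.

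### 2.3 Technical considerations

The iteration cannot be linearized on the whole window. With $P$ in place of $P_n$, each step multiplies the density by a function that is constant on $(0,a]$ and continuous at $a$. The ratio $f_j(a)/F_j(a)$, where $f_j=F_j'$, therefore never changes. A start with the wrong ratio keeps a density error of order one near $a$ at every step. In particular, no fixed number of steps removes the bias.

Nonlinearity is also a problem in the interior. When $k>\sqrt n$, mean-square bounds are too weak to exclude large local errors in the density. We therefore compare the algorithm with an auxiliary nonlinear recursion on the line, driven by the same sampling errors. That recursion can be controlled uniformly, and monotonicity of the exponential function keeps the two together. We linearize only after this comparison.

## 3 Discussion

The slow convergence of Turnbull's algorithm is usually regarded as a defect. Our results show that it leaves a long period in which the working model has been forgotten but the sampling errors have not yet been fitted. Throughout that period, normal approximations and ordinary resampling are valid.

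With covariates, the theory applies within strata. It also applies to increasing scores such as $\hat F(T,X)$ whenever the transformed intervals satisfy Assumptions 1 and 2. We do not claim validity under arbitrary misspecification of covariate effects, which can make the transformed visits informative.

The results are asymptotic, and we report no simulations. They do not cover visits that can be arbitrarily close, or the range between $n^{2/3-\varepsilon}$ and $n^{2/3}\log n$. We expect a family of limits interpolating between the normal and Chernoff laws at $k\asymp n^{2/3}$, but we have not proved this.

## Appendix A. Proof of Proposition 1

### A.1 Reduction and notation

Replace each visit time $c$ by $F(c)$, and $\infty$ by $1$. This leaves recursion (1) on the window unchanged and preserves the assumptions. We may therefore suppose that $F(t)=t$ on $[0,1]$, that $[a,b]\subset(0,1)$, and that every cell has length $|I|\ge\eta$, for a new $\eta$. We may also take $f_0$ constant on $(0,a]$ and on $(b,1]$. Then
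$$
P(dI)=|I|\,\gamma(dI),\qquad \gamma\{I:t\in I\}=1\quad(0<t\le1).
$$

For $t\in[a,b]$, let $\Gamma_t$ be the measure $\gamma_2(t,y)\,dy$ plus masses $\gamma_0(t)$ at $0$ and $\gamma_1(t)$ at $1$. Then $\iota(t)=\int|t-y|^{-1}\Gamma_t(dy)$. The intensity of visits is $\Gamma_t([0,1])/2$, which is bounded below.

If $D(0)=D(1)=0$, the value of $D$ at a visit is a sum of at most $1/\eta$ increments over cells. Hence
$$
\int_a^b|D|^r\lesssim\int|D(I)|^r\,d\gamma\quad(r=1,2),\qquad \int D(I)\,d\gamma=0. \tag{2}
$$

Let $\widehat P$ be either $P_n$ or $P_n^*$. The densities of the corresponding iterates satisfy
$$
f_{j+1}=f_j\mu_j,\qquad \mu_j(t)=\widehat P\big[1\{t\in I\}/F_j(I)\big].
$$
Let $\bar\mu_j$ be the same expression with $P$ in place of $\widehat P$. Put
$$
D_j=F_j-F,\quad e_j=f_j-1,\quad u_j=\log f_j,\quad V_j=\log\bar\mu_j,\quad z_j=\log(\mu_j/\bar\mu_j).
$$
Then
$$
u_{j+1}=u_j+V_j+z_j. \tag{3}
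$$
Also put $\chi_j^2=\int(\mu_j-1)^2f_j$ and $\rho(u)=\exp(u)-1-u$, so that $e_j=u_j+\rho(u_j)$. We write $\|\cdot\|$ for the norm of $L^2[a,b]$ and $\|\cdot\|_1$ for that of $L^1(0,1]$.

Fix $\kappa=\min(\varepsilon,1/10)$ and $\lambda=1/2-\kappa$. For $j\le k$, define the scales
$$
h_j=(j+1)^{-1/2},\qquad s_j=n^{-1/2}h_j^{\lambda-2},\qquad \beta_j=h_j^{1/2}+s_j,\qquad d_j=h_j\beta_j .
$$
Here $h_j$ is the effective bandwidth, and $s_j$ will bound the stochastic error of the density. The target accuracy is $\tau=n^{-1/2}h_k^{-1/2}=s_kh_k^{1+\kappa}$. Since $k\le n^{2/3-\varepsilon}$,
$$
s_kh_k^{-\kappa}\to0,\qquad s_k\log k\to0,\qquad n^{-1/2}\le h_js_j\le d_j,\qquad \sum_{j\le k}d_j^2\lesssim1 .
$$

We use one elementary rule repeatedly. Let $a_j$ be a finite sum of terms $C_n(j+1)^r$ with $C_n>0$ and fixed $r>-1$. Then $a_i\asymp a_j$ for $j/2\le i\le j$, and
$$
\sum_{i<j}(j-i)^{-\nu}a_i\lesssim\begin{cases}(j+1)^{1-\nu}a_j,&0\le\nu<1,\\ a_j\log(j+2),&\nu=1.\end{cases} \tag{4}
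$$

### A.2 Sampling errors

For a function $g$ of intervals, put $\xi_g(t)=(\widehat P-P)[g(I)1\{t\in I\}]$. Define the submultiplicative norm
$$
\|\xi\|_*=\sup|\xi|+\sup_{t,t'}\frac{|\xi(t)-\xi(t')|}{(|t-t'|+1/n)^\lambda}.
$$

**Lemma 1.** Let $\Theta$ be Lipschitz on $[0,1]^4$, and let $0<\vartheta\lesssim1$. Let $\mathcal G$ consist of those functions $g(I)=\Theta(G_1(I),\dots,G_4(I))$, with $G_1,\dots,G_4$ distribution functions, that are bounded by $\vartheta$ on the possible cells. For deterministic bounded $\phi$,
$$
\mathbb E\sup_{\mathcal G}|(\widehat P-P)(\phi g)|\lesssim(\vartheta P\phi^2/n)^{1/2},\qquad \mathbb E\sup_{\mathcal G}\|\xi_g\|_*\lesssim(\vartheta/n)^{1/2}.
$$
The constants depend on $\Theta$ only through its Lipschitz constant.

*Proof.* Under every probability measure, monotone functions with values in $[0,1]$ have $L^2$ entropy $O(1/r)$ at radius $r$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same therefore holds for $\mathcal G$, also after multiplication by the functions $1\{t\in I\}$ or $1\{t\in I\}-1\{t'\in I\}$.

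Apply symmetrization and Dudley's entropy bound, using the probability measure proportional to $\phi^2P_n$. For each of these classes and each $p\ge2$, this gives
$$
\big\|\sup_g|(P_n-P)(\phi g)|\big\|_{L^p}\lesssim_p(\vartheta/n)^{1/2}\,\big\|(P_n\phi^2)^{1/2}\big\|_{L^p}.
$$
This proves the first claim, and with $\phi=1$ it bounds $\sup|\xi_g|$.

For increments inside an interval of length $2\ell$, with $\ell\ge1/n$, let $\phi$ indicate that this interval contains an endpoint other than $0$ or $1$. Then $P\phi\lesssim\ell$, so binomial moment bounds make the last factor $O(\sqrt\ell)$. Taking the maximum over $O(1/\ell)$ overlapping intervals costs a factor $\ell^{-1/p}$. Choose $p>1/\kappa$, divide by $\ell^\lambda$, and sum over dyadic $\ell$.

For $P_n^*$, apply the same argument to $P_n^*-P_n$ given the data, and add the two bounds. ∎

In Sections A.3 and A.4 the lemma is applied to finitely many classes, each fixed before it is used. We work on an event of probability as close to one as desired, on which those bounds and the bounds of Assumption 3 hold with fixed constants. Inequalities written with $\lesssim$ hold on that event for large $n$, uniformly in indices up to $k$.

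Suppose $\xi$ is constant on $(0,a]$ and on $(b,1]$, as $\xi_g$, $z_j$ and $u_0$ are. Let $\xi^\flat$ be the continuous function that keeps those two constants and interpolates $\xi$ linearly on a grid in $[a,b]$ with mesh of order $\ell\in[1/n,1]$. Then
$$
|\xi-\xi^\flat|\lesssim\ell^\lambda\|\xi\|_*,\qquad |(\xi^\flat)'|\lesssim\ell^{\lambda-1}\|\xi\|_*.
$$
If $D$ is a difference of distribution functions, integrating $\xi^\flat$ by parts gives
$$
\Big|\int\xi\,dD\Big|\lesssim\|\xi\|_*\Big(\ell^{\lambda-1}\int_a^b|D|+\ell^\lambda\|D\|_{TV}\Big). \tag{5}
$$

### A.3 Global bounds

Put $R(G)=\widehat P\log\{|I|/G(I)\}$ and $R_j=R(F_j)$. Jensen's inequality within each interval gives
$$
R_j-R_{j+1}\ge\int f_j\mu_j\log\mu_j\ge0. \tag{6}
$$

Let $G$ have a density and finite $R(G)$. Let $\mu$ be its multiplier, and let $q=G'\mu$ be its image under one step. The ratio $\mu_j(t)/\mu(t)$ is an average of $G(I)/F_j(I)$ with weights proportional to $1\{t\in I\}/G(I)$. Jensen's inequality gives $\int q\log(\mu_j/\mu)\ge R_j-R(G)$. Since $\int q\log\mu\ge0$, we obtain the Csiszár–Tusnády inequality
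$$
\mathrm{KL}(q,f_j)-\mathrm{KL}(q,f_{j+1})\ge R_j-R(G). \tag{7}
$$

In this appendix we take $G=F$, so that $q=1+\xi_{1/|I|}=1+O(n^{-1/2})$. Note that $\mu_j\ge\eta q>0$. Put
$$
\bar E_j=\mathrm{KL}(q,f_j),\qquad E_j=\mathrm{KL}(1,f_j)=\int\rho(u_j).
$$
Because $\rho(u)\gtrsim\min(u^2,|u|)$, we have $|(q-1)u|\le\rho(u)+C/n$. Hence $\bar E_j\le2E_j+C/n$.

**Lemma 2.** For $1\le N\le k$ and $0\le i\le N/2$,
$$
\bar E_N+N\|D_N\|^2+N|R_N|\lesssim\bar E_i+s_N^2. \tag{8}
$$
Moreover, $F_j(I)\gtrsim1$ for $|I|\ge\eta$, and $\mu_j\asymp\bar\mu_j\asymp1$. Finally,
$$
\sum_{j<k}\|D_j\|^2\lesssim1,\qquad\chi_j^2\lesssim R_j-R_{j+1},\qquad\|z_j\|_*\lesssim n^{-1/2},\qquad\|z_{j+1}-z_j\|_*\lesssim n^{-1/2}\chi_j .
$$

*Proof.* By convexity, $R_j\ge2R((F+F_j)/2)$. The part of $R((F+F_j)/2)$ computed under $P$ is at least $c\|D_j\|^2$, by (2) and a second-order bound on the logarithm. The remaining part is $-\int\xi_g\,dD_j$, where $g(I)=\int_0^{1/2}\{|I|+yD_j(I)\}^{-1}dy$. Lemma 1 and (5) with $\ell=h_N$ give
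$$
R_j\ge c\|D_j\|^2-Ch_N^2\big(s_N^2+s_N\|e_j\|_1\big). \tag{9}
$$
By (7),
$$
\bar E_N+\sum_{i\le j<N}R_j\le\bar E_i .
$$
Take $i=0$ and $N=k$, and use (9) with $\|e_j\|_1\le2$. This bounds $\sum\|D_j\|^2$. For (8), use $R_j\ge R_N$, then (9) at $j=N$, and then Pinsker's inequality in the form $\|e_N\|_1\lesssim\bar E_N^{1/2}+n^{-1/2}$.

In particular $\bar E_j\lesssim1$. Since $\bar E_j\ge(\int_Iq)\log\{1/F_j(I)\}-\log2$, we get $F_j(I)\gtrsim1$. The multipliers are therefore bounded above, and they are at least $\eta/2$. The bound on $\chi_j$ now follows from (6).

Put $\xi_j=\mu_j-\bar\mu_j=\xi_{1/F_j(I)}$. Lemma 1 gives $\|\xi_j\|_*\lesssim n^{-1/2}$. The function $F_{j+1}-F_j$ is a difference of two distribution functions multiplied by $\|f_{j+1}-f_j\|_1/2\le\chi_j$. Lemma 1 therefore also gives $\|\xi_{j+1}-\xi_j\|_*\lesssim n^{-1/2}\chi_j$.

The Lipschitz norms of $\bar\mu_j$ and $\bar\mu_{j+1}-\bar\mu_j$ are $O(1)$ and $O(\chi_j)$. The bounds on $z_j=\log(1+\xi_j/\bar\mu_j)$ follow from the power series of the logarithm. ∎

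The next lemma separates the local part of the update from the effect of distant endpoints. Put
$$
M_j(t)=|D_j(t)|+\|D_j\|,\qquad p_j=\chi_j+n^{-1/2}+\|D_j\|^2 .
$$

**Lemma 3.** The function $V_j$ is continuous and is constant on each side of $[a,b]$. It satisfies $\sup|V_j|\lesssim\|D_j\|$, $|V_j'|\lesssim M_j$ and $\|V_j\|_1\lesssim p_j$. On $[a,b]$,
$$
V_j'/\iota=D_j-B_j+Q_j, \tag{10}
$$
where
$$
|B_j|+|B_j'|\lesssim\min(\|D_j\|,p_j),\qquad |Q_j|\lesssim M_j^2,\qquad |Q_j'|\lesssim M_j(|e_j|+M_j).
$$
For Lipschitz $\zeta$,
$$
\Big|\int_a^b\zeta D_j\Big|\lesssim\big(\sup|\zeta|+\sup|\zeta'|\big)\,p_j. \tag{11}
$$

*Proof.* Drop the index $j$, and let $r(I)=D(I)/|I|$. Then $1+r\gtrsim1$ and $\bar\mu(t)=\int1\{t\in I\}(1+r)^{-1}d\gamma$. This gives $\sup|\bar\mu-1|\lesssim\|D\|$.

For $t\in[a,b]$, writing $r=\{D(y)-D(t)\}/(y-t)$, we have
$$
\bar\mu'(t)=\int\frac{\operatorname{sign}(y-t)}{1+r}\,\Gamma_t(dy),\qquad\int\operatorname{sign}(y-t)\,\Gamma_t(dy)=0 .
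$$
The second identity is the derivative of $\gamma\{I\ni t\}=1$. Expand $(1+r)^{-1}=1-r+r^2/(1+r)$. This gives $\bar\mu'=\mathcal LD+Q^0$, where
$$
\mathcal L=\iota-\mathcal N,\qquad \mathcal ND(t)=\int_a^b\frac{\gamma_2(t,y)}{|t-y|}D(y)\,dy .
$$
Since $\partial_tr=\{r-e(t)\}/(y-t)$, we have $|Q^0|\lesssim M^2$ and $|(Q^0)'|\lesssim M(|e|+M)$. Hence $|\bar\mu'|\lesssim M$ and $|\bar\mu''|\lesssim|e|+M$. Equation (10) holds with
$$
B=\mathcal ND/\iota,\qquad Q=\{Q^0+\bar\mu'(1/\bar\mu-1)\}/\iota,
$$
and the bounds on $Q$ follow.

Write $dt=dF_j-dD$ and integrate the second part by parts:
$$
\|\bar\mu-1\|_1\le\int|\bar\mu-1|\,dF_j+\int_a^b|\bar\mu'||D|\lesssim p_j .
$$
This bounds $\|V\|_1$.

The operator $\mathcal L$ is symmetric, with quadratic form $\int D(I)^2|I|^{-1}d\gamma$. By (2) it is invertible on $L^2[a,b]$. The identity $\mathcal L^{-1}\zeta=(\zeta+\mathcal N\mathcal L^{-1}\zeta)/\iota$ shows that its inverse is also bounded on Lipschitz functions.

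Now integrate by parts in $\int\zeta D=\int(\mathcal L^{-1}\zeta)\{(\bar\mu-1)'-Q^0\}$. The boundary values of $\bar\mu-1$ are $O(\|\bar\mu-1\|_1)$, because $\bar\mu$ is constant on the two end pieces. This proves (11).

Applying (11) to the kernel of $\mathcal N$ and to its $t$-derivative bounds $|B|+|B'|$ by $Cp_j$. The bound by $C\|D\|$ is immediate. ∎

**Lemma 4.** For $N\le k$,
$$
\|D_N\|\lesssim d_N,\qquad\sup|D_N|\lesssim\beta_N,\qquad\sum_{N/2\le j<N}\chi_j^2\lesssim d_N^2,\qquad\chi_N\lesssim d_N^{3/2}.
$$

*Proof.* The claims are trivial for bounded $N$, so let $N$ be large. Write $h,s,\beta$ for the values at $N$.

By (8) with $i=0$, we have $|R_j|\lesssim1/(j+1)$. Cauchy–Schwarz on dyadic blocks then gives $\sum_{j<N}\chi_j\lesssim\log N$. Consequently
$$
\sum_{j<N}(p_j+hs)\lesssim\beta/h. \tag{12}
$$

Interpolate with mesh $h$, and for $j\le N$ define
$$
v_j=u_0^\flat+\sum_{i<j}(V_i+z_i^\flat),\qquad W_j=\int_a^b(v_j')^2/\iota .
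$$
The function $u_0$ is Lipschitz apart from two jumps, so $W_0\lesssim1/h$ and $\int(u_0-u_0^\flat)^2\lesssim h$. Also $|z_i-z_i^\flat|\lesssim h^2s$ and $|(z_i^\flat)'|\lesssim hs$. Thus $u_j-v_j$ is bounded, and $\int(u_j-v_j)^2\lesssim\beta^2$.

Convexity of $\rho$ gives $v_je_j\ge\rho(u_j)-\rho(u_j-v_j)$. Therefore
$$
\int_a^bv_j'D_j=-\int_0^1v_je_j\le-E_j+C\beta^2 .
$$
By (10) and Pinsker's bound $\sup|D_j|\lesssim E_j^{1/2}$, we have $v_{j+1}'-v_j'=\iota(D_j+\pi_j)$ with
$$
\|\pi_j\|\lesssim p_j+hs+\|D_j\|E_j^{1/2}.
$$
Also $\|v'_{j+1}-v_j'\|\lesssim\|D_j\|+hs$. Expanding $W_{j+1}$ and using Young's inequality,
$$
W_{j+1}-W_j+E_j\lesssim\beta^2+W_j^{1/2}(p_j+hs)+(1+W_j)\|D_j\|^2 .
$$
Let $W^*=\max_{j\le N}W_j$. Gronwall's inequality, the bound $\sum\|D_j\|^2\lesssim1$ and (12) give
$$
W^*+\sum_{j<N}E_j\lesssim N\beta^2+\sqrt{W^*}\,\beta/h .
$$
Hence $\sum_{j<N}E_j\lesssim N\beta^2$, and some $i\le N/2$ has $\bar E_i\lesssim\beta^2$. Inequality (8) now gives $\bar E_N\lesssim\beta^2$ and $\|D_N\|^2+|R_N|\lesssim d_N^2$. The first three claims follow, using Pinsker's inequality and $\chi_j^2\lesssim R_j-R_{j+1}$.

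For the last claim, note that $\mu_{j+1}-1=(\mathrm{Id}-\mathcal T)(\mu_j-1)$, where
$$
\mathcal Tg(t)=\widehat P\left[\frac{1\{t\in I\}\int_Igf_j}{F_j(I)F_{j+1}(I)}\right].
$$
On $L^2(f_j)$ this operator is symmetric and nonnegative. By Cauchy–Schwarz, its norm is at most $\sup\mu_{j+1}$.

For $N/2\le j\le N$ we have $\sup\mu_j\le1+Cd_N\le2$. So $\mathrm{Id}-\mathcal T$ is a contraction for $N/2\le j<N$, and $\chi_{j+1}^2\le(1+Cd_N)\chi_j^2$. Thus $\chi_N^2$ is at most a constant times each of the $\lfloor1/d_N\rfloor\le N/2$ preceding values. Their sum is $O(d_N^2)$, so $\chi_N^2\lesssim d_N^3$. ∎

### A.4 Comparison with a recursion on the line

On $[a,b]$ use the coordinate $x=\int^t\sqrt\iota$. Dots denote derivatives in $x$, and primes still denote derivatives in $t$.

Let $\mathcal K=(1-\partial_x^2)^{-1}$ be convolution with $\frac12\exp(-|x|)$, and put $\mathcal S=\mathrm{Id}-\mathcal K$. Then $\mathcal S^mg=g-H_m*g$, and $\mathcal K\mathcal S^m$ is convolution with $K_m=H_{m+1}-H_m$. For $m\ge1$ we have $\int H_m=1$ and $\int K_m=0$.

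**Lemma 5.** Uniformly in $m\ge0$, with $h=h_m$,
$$
h|H_m|+h^{-1}|K_m|+h^{-3}|\mathcal KK_m|+h^{-2}|\partial_x\mathcal KK_m|\lesssim(1+|x|/h)^{-6}.
$$

*Proof.* Put $S(y)=(1+h^2/y^2)^{-m}$. At frequency $y/h$, the four Fourier transforms are
$$
1-S,\qquad h^2\frac{S}{h^2+y^2},\qquad h^4\frac{S}{(h^2+y^2)^2},\qquad \mathrm ih^3\frac{yS}{(h^2+y^2)^2}.
$$
In the sectors $|\arg(\pm y)|\le\pi/8$ we have $|h^2+y^2|\ge|y|^2$ and $|1-S|\le|y|^{-2}$. For $m\ge5$ we also have
$$
|S|\le\{1+h^2/(2|y|^2)\}^{-m}\lesssim\min(1,|y|^{10}).
$$
Remove the leading powers of $h$ from the four transforms. By Cauchy's estimates, the resulting functions and their first six derivatives are $O((1+y^2)^{-1})$ on the real line. For $m<5$ the same is true because they are fixed rational functions, of order $y^{-2}$ at infinity and with no real poles. Fourier inversion finishes the proof. ∎

In particular, $\sup|\mathcal S^mz|\lesssim h_m^\lambda\|z\|_*$ for $m\le k$. Also $\|K_m\|_{L^1}\lesssim h_m^2$ and $\|K_m\|_{L^2}\lesssim h_m^{3/2}$.

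Extend each $z_j$ from the window to the $x$-line by constants. Define the auxiliary recursion by $\tilde u_0=0$ and
$$
\tilde u_{j+1}=\tilde u_j+\tilde V_j+z_j,\qquad \tilde V_j=-\mathcal K\tilde e_j,\qquad\tilde e_j=\exp(\tilde u_j)-1 .
$$

**Lemma 6.** Uniformly in $x$,
$$
|\tilde u_j|\lesssim s_j,\qquad|\tilde u_{j+1}-\tilde u_j|\lesssim h_j^2s_j,\qquad|\tilde V_j|+|\partial_x\tilde V_j|\lesssim h_js_j.
$$

*Proof.* Put $y_j=\tilde u_{j+1}-\tilde u_j$. Taking differences in the recursion gives
$$
y_j=\mathcal S^jz_0+\sum_{i<j}\mathcal S^{j-1-i}\Big[z_{i+1}-z_i-\mathcal K\{\rho(\tilde u_{i+1})-\rho(\tilde u_i)\}\Big].
$$
By Lemma 4 and Cauchy–Schwarz on dyadic blocks, $\sum_{i<k}\chi_i\lesssim1$. Cauchy–Schwarz also gives $\sum_{j/2\le i<j}h_{j-1-i}^\lambda\chi_i\lesssim h_j^{\lambda-1}d_j\lesssim h_j^\lambda$. By Lemma 2, the terms involving $z$ therefore total $O(n^{-1/2}h_j^\lambda)=O(h_j^2s_j)$.

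Suppose that $|y_i|\le Ah_i^2s_i$ for $i<j$. Then $|\tilde u_i|\le CAs_i\le1$ for $i\le j$, and (4) gives
$$
|y_j|\le C'h_j^2s_j\{1+A^2s_j\log(j+2)\}.
$$
Since $s_k\log k\to0$, the induction closes with $A=2C'$.

Finally, $\tilde V_j=y_j-z_j$ is $O(n^{-1/2})$, and its oscillation over distance $h_j$ is $O(h_j^2s_j)$. Its second derivative is $\tilde V_j+\tilde e_j=O(s_j)$. Hence its first derivative is $O(h_js_j)$. ∎

**Lemma 7.** Let $J$ be a compact subinterval of $(a,b)$. Put $\delta_j=u_j-\tilde u_j$ and $\theta_j=h_j^{7/10}+s_j$. Then
$$
\|\delta_j\|_{L^2(J)}\lesssim h_j,\qquad\sup_J\big(|u_j|+|\tilde u_j|\big)\lesssim\theta_j .
$$

*Proof.* The sampling errors cancel in the difference. We have $\delta_0=u_0$ and $\delta_{j+1}=\delta_j+Y_j$, where $Y_j=V_j-\tilde V_j$.

Put $\bar M_j=|D_j|+d_j$, so that $\|\bar M_j\|\lesssim d_j$ and $\sup\bar M_j\lesssim\beta_j$. Differentiate (10), and use $(V'/\iota)'=\ddot V-\dot\iota\dot V/(2\iota)$. Lemmas 3, 4 and 6 give
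$$
\ddot Y_j-Y_j=e_j-\tilde e_j+O\big(\bar M_j(1+|e_j-\tilde e_j|)\big),\qquad|Y_j|\lesssim d_j,\qquad|\dot Y_j|\lesssim\bar M_j. \tag{13}
$$

*Step 1: an energy bound.* Take a smooth unimodal cutoff $w$, with values in $[0,1]$ and support inside the window. Let it equal one on an interval $J'$ that contains $J$ in its interior. Like every nonnegative smooth function with compact support, it satisfies $|\dot w|\lesssim\sqrt w$. Put
$$
\mathcal W_j=\int w^2\dot\delta_j^2\,dx,\qquad \mathcal D_j=\delta_j(e_j-\tilde e_j)\gtrsim\min(\delta_j^2,|\delta_j|).
$$
Integration by parts gives
$$
\mathcal W_{j+1}-\mathcal W_j=-2\int w^2\delta_j\ddot Y_j-4\int w\dot w\,\delta_j\dot Y_j+\int w^2\dot Y_j^2 .
$$
By (13), the integrand on the right is at most
$$
-2w^2\mathcal D_j+C\bar M_j\big\{w^2\mathcal D_j+w^2|\delta_j|+w|\dot w||\delta_j|+\bar M_j\big\}.
$$
Choose a constant $j_0$ such that $\bar M_j$ is sufficiently small for $j\ge j_0$, and fix a small constant $c$. We treat the error terms as follows.

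- Where $|\delta_j|\le1$, Young's inequality bounds them by $\frac12w^2\mathcal D_j+C\bar M_j^2$.
- Where $|\delta_j|>1$ and $|\dot w|\bar M_j\le cw$, the same bound holds directly.
- On the remaining set, $|\dot w|\lesssim\sqrt w$ forces $|\dot w|\lesssim\bar M_j$. This adds a term $C\bar M_j^2w|\delta_j|$.

To bound the additional term, integrate $\dot\delta_j$ from a point of $J'$, use unimodality of $w$, and average over that point. This gives
$$
\sup w|\delta_j|\lesssim\mathcal W_j^{1/2}+\int_{J'}|\delta_j|\lesssim\mathcal W_j^{1/2}+1+\int w^2\mathcal D_j .
$$
Altogether, for $j\ge j_0$,
$$
\mathcal W_{j+1}-\mathcal W_j+\int w^2\mathcal D_j\lesssim d_j^2(1+\mathcal W_j).
$$
We have $\mathcal W_{j_0}\lesssim1$ and $\sum d_j^2\lesssim1$. Gronwall's inequality therefore yields
$$
\mathcal W_j\lesssim1,\qquad\sum_{j_0\le j\le k}\int_{J'}\mathcal D_j\lesssim1. \tag{14}
$$

*Step 2: uniform smallness.* Suppose that $|\delta_j|\ge A$ at a point of $J'$, where $A\le1$ and $j$ is large. By (14), $\delta_j$ is Hölder-$\frac12$ on $J'$ with a bounded constant. By (13), $|\delta_{i+1}-\delta_i|\lesssim h_i$.

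Thus $|\delta_i|\ge A/2$ on an interval of length $cA^2$, for all $j-cA/h_j\le i\le j$. The sum in (14) is then at least $cA^5/h_j$. Hence $|\delta_j|\lesssim h_j^{1/5}$ on $J'$. For bounded $j$ this bound is immediate.

*Step 3: linearization.* Take a smooth cutoff $w_1$ supported in $J'$ and equal to one on $J$. On $J'$,
$$
|e_j-\tilde e_j-\delta_j|=|\rho(u_j)-\rho(\tilde u_j)|\lesssim(h_j^{1/5}+s_j)|\delta_j|.
$$
So (13) gives $(1-\partial_x^2)(w_1Y_j)=-w_1\delta_j-r_j$, where
$$
\|r_j\|_{L^2}\lesssim(h_j^{1/5}+s_j)\|w_1\delta_j\|_{L^2}+d_j .
$$
It follows that
$$
w_1\delta_j=\mathcal S^j(w_1u_0)-\sum_{i<j}K_{j-1-i}*r_i. \tag{15}
$$
The first term is $O(h_j)$ in both $L^2$ and $L^\infty$, because $w_1u_0$ is Lipschitz with compact support.

Let $A=\max_{j\le k}\|w_1\delta_j\|_{L^2}/h_j$. By (4),
$$
\|w_1\delta_j\|_{L^2}/h_j\lesssim1+\{(h_j^{1/5}+s_j)A+\beta_j\}\log(j+2).
$$
The coefficient of $A$ is small once $j$ exceeds a constant, and the left side is bounded for smaller $j$. Hence $A\lesssim1$.

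Finally, use $\|K_m\|_{L^2}\lesssim h_m^{3/2}$ in (15) to get
$$
\sup|w_1\delta_j|\lesssim h_j+h_j^{1/2}(h_j^{1/5}+\beta_j)\lesssim\theta_j .
$$
Together with Lemma 6, this proves the claim. ∎

### A.5 The linear expansion

Choose $J$ with $t$ in its interior, and take $t_n$ as the origin of $x$. Let $w$ now be a smooth cutoff supported in $J$ and equal to one near $t$. Put $\omega=\iota^{-1/4}$, so that $dt=\omega^2dx$, and write
$$
\langle\varphi,v\rangle=\int\varphi\,v\,w\,\omega\,dx .
$$
Scales without a subscript are evaluated at $k$.

*Test functions.* With $c_0=\dot\omega(0)/\omega(0)$, define
$$
\varphi_0=-\tfrac12\operatorname{sign}+c_0K_0,\qquad\varphi_m=\mathcal S^m\varphi_0,\qquad\psi_m=\mathcal K\varphi_m=\varphi_m-\varphi_{m+1}.
$$
For $m\ge1$,
$$
\varphi_m=\dot K_{m-1}+c_0K_m,\qquad\dot K_{m-1}(x)=-\operatorname{sign}(x)\int_{|x|}^\infty H_m,\qquad\psi_m=-\int_{-\infty}^xK_m+c_0\mathcal KK_m .
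$$
Lemma 5 therefore gives
$$
|\varphi_m|+h_m^{-2}|\psi_m|+h_m^{-1}|\dot\psi_m|\lesssim(1+|x|/h_m)^{-5}. \tag{16}
$$
On the support of $w$, this also holds for $m=0$.

The function $\varphi_0w/\omega$ jumps by $-1/\omega(0)$ at the origin. By the choice of $c_0$, its derivative away from the origin extends to a Lipschitz function. Integrating $\langle\varphi_0,e_k\rangle=\int(\varphi_0w/\omega)\,dD_k$ by parts and using (11), we get
$$
D_k(t_n)=\omega(0)\langle\varphi_0,e_k\rangle+O(p_k). \tag{17}
$$

*Summation along the iteration.* Put $Z=\omega V_j$. By (10) and the choice of $\omega$,
$$
\ddot Z-Z=\omega(e_j+Q_j'-B_j')+(\ddot\omega-\omega)V_j .
$$
Since $\varphi_m=\psi_m-\ddot\psi_m$, two integrations by parts give
$$
\langle\varphi_m,V_j\rangle=-\int w\psi_m(\ddot Z-Z)\,dx+\int(2\dot w\dot\psi_m+\ddot w\psi_m)Z\,dx .
$$
The derivatives of $w$ vanish near the origin. By (16) and Lemmas 3 and 4,
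$$
\langle\varphi_m,V_j\rangle=-\langle\psi_m,e_j+Q_j'\rangle+\epsilon_{m,j},\qquad|\epsilon_{m,j}|\lesssim\min(h_m^2p_j,\;h_m^3d_j).
$$

From now on $m=k-1-j$, and sums run over $0\le j<k$. Pair (3) with $\varphi_m$, substitute $e_j=u_j+\rho(u_j)$, and sum. The terms linear in $u_j$ telescope, leaving
$$
\langle\varphi_0,e_k\rangle=\sum\langle\varphi_m,z_j\rangle+\langle\varphi_k,u_0\rangle+\sum\epsilon_{m,j}-\sum\langle\psi_m,Q_j'\rangle+\mathcal R[\rho(u)]. \tag{18}
$$
Here $\mathcal R[g]=\langle\varphi_0,g_k\rangle-\sum\langle\psi_m,g_j\rangle$ for a sequence of functions $(g_j)$.

We show that all terms but the first are $o(h^2+\tau)$. Note that $sh^{9/8}$, $hs^2$ and $n^{-1/2}\log k$ are all $o(\tau)$.

*The start.* For $k\ge2$ we have $\int\varphi_k=\int x\varphi_k=0$. Since $w\omega u_0$ has bounded $C^2$ norm, $\langle\varphi_k,u_0\rangle=O(h^3)$.

*The errors $\epsilon_{m,j}$.* Indices $j<k/2$ contribute $O(hd)=o(h^2)$. By Lemma 4, the others contribute
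$$
O\big((d^{3/2}+n^{-1/2})\log k\big)=o(h^2+\tau),
$$
because $d^{3/2}\lesssim h^{9/4}+(hs)^{3/2}$. This bound also covers the error in (17).

*The terms $Q_j'$.* On $J$ we have $|D_j'|\lesssim\theta_j$, while $\|D_j\|\lesssim d_j\le\theta_j$. Hence $M_j\lesssim\theta_j^{1/3}d_j^{2/3}$ on $J$. Lemma 3 then gives $|Q_j'|\lesssim\theta_j^2$ and $|Q_j|\lesssim\theta_j^{2/3}d_j^{4/3}$ there.

Indices $j<k/2$ contribute $O(h\theta^2)=O(h^{12/5}+hs^2)$. After an integration by parts, the others contribute $O(\theta^{2/3}d^{4/3}\log k)$. This is $O(h^{7/3}\log k)$ if $s<\sqrt h$, and $O(s^2h^{4/3}\log k)$ otherwise.

*The nonlinear term.* Split $\rho(u_j)=\rho(\tilde u_j)+g_j$. Summation by parts and Lemma 6 give
$$
\mathcal R[\rho(\tilde u)]=\sum\langle\varphi_m,\rho(\tilde u_{j+1})-\rho(\tilde u_j)\rangle=O\Big(\sum h_mh_j^2s_j^2\Big)=O(hs^2).
$$

By Lemma 7, $\|g_j\|_{L^2(J)}\lesssim\theta_jh_j$. On $J$ we have $f_j\asymp1$, so $\|u_{j+1}-u_j\|_{L^2(J)}\lesssim\chi_j$. Lemmas 4 and 6 then give
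$$
\|g_{j+1}-g_j\|_{L^2(J)}\lesssim\theta_j(\chi_j+h_j^2s_j)\lesssim\theta_jd_j^{3/2}.
$$
Write $\mathcal R[g]=\langle\varphi_k,g_k\rangle+\sum\langle\psi_m,g_k-g_j\rangle$, and apply Cauchy–Schwarz with (16). The first term and the indices $j<k/2$ contribute $O(\theta h^{3/2})$. Thus
$$
|\mathcal R[g]|\lesssim\theta h^{3/2}+\theta\sum_{i\ge1}i^{-5/4}\min(h,\,i\,d^{3/2})\lesssim\theta h^{3/4}d^{3/8}=\theta h^{9/8}\beta^{3/8}.
$$
If $s\ge\sqrt h$, this is $O(sh^{9/8})$. Otherwise it is $O(h^{161/80}+sh^{9/8})$. Both are $o(h^2+\tau)$.

*The leading term.* We have $z_j=\xi_{1/F_j(I)}+O(n^{-1/2}d_j)$. By (4), these errors contribute $O(n^{-1/2}\beta)=o(\tau)$.

Put $A_m(I)=\langle\varphi_m,1_I\rangle$, so that $\langle\varphi_m,\xi_g\rangle=(\widehat P-P)(A_mg)$. Give the kernels the value zero at the endpoints $0$ and $1$ of the time axis. The function $w\omega$ is Lipschitz and $\varphi_m=\dot K_{m-1}+c_0K_m$, so
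$$
A_m(I)=\omega(0)K_{m-1}(I)+O(h_m^2)\quad(m\ge1),\qquad PA_m^2\lesssim h_m^3\quad(m\ge0). \tag{19}
$$

By Lemma 4, $|1/F_j(I)-1/|I||\le C\beta_j$ on our event. Apply the first bound of Lemma 1 with $\phi=A_m$ and $\vartheta=C\beta_j$, and sum the expectations. Replacing each $F_j(I)$ by $|I|$ therefore costs
$$
O_P\Big(n^{-1/2}\sum h_m^{3/2}\beta_j^{1/2}\Big)=O_P(\tau\beta^{1/2})=o_P(\tau).
$$

Finally, (19) and $\omega(0)^2=\iota(t_n)^{-1/2}$ give
$$
\omega(0)\sum_{m<k}A_m(I)/|I|=\Psi_{k,t_n}(I)+O(\log k).
$$
The error is a deterministic function of $I$, so applying $\widehat P-P$ to it gives $O_P(n^{-1/2}\log k)$.

Combining (17) and (18), and using $P\Psi_{k,t_n}=0$, we obtain $D_k(t_n)=\widehat P\Psi_{k,t_n}+o_P(h^2+\tau)$. The event on which we worked has probability arbitrarily close to one, so the proposition follows. ∎

## Appendix B. Proof of Theorems 1 and 2

Write $\Psi=\Psi_{k,t_n}$, and keep the scale of Appendix A. The kernel $H_k$ is bounded in $L^1$ and concentrates at the origin. Hence
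$$
P\Psi^2=\frac1{\iota(t_n)}\int_a^b\bar H\,\mathcal L\bar H=\frac1{\iota(t_n)}\int_a^b\iota\bar H^2+O(1)\sim\iota(t)^{-1/2}\int H_k^2\,dx .
$$
By Plancherel's identity and dominated convergence,
$$
k^{-1/2}\int H_k^2\to\frac1{2\pi}\int_{\mathbb R}\{1-\exp(-1/y^2)\}^2dy=\frac1\pi\int_0^\infty\frac{\{1-\exp(-v^2)\}^2}{v^2}\,dv=\frac{2-\sqrt2}{\sqrt\pi}.
$$
The last step uses $\int_0^\infty\{1-\exp(-cv^2)\}v^{-2}dv=\sqrt{\pi c}$. Thus $P\Psi^2/n\sim\sigma_n^2(t)$.

We have $\sup|\Psi|\lesssim\sqrt k=o(n\sigma_n)$, so Lindeberg's theorem applies to $P_n\Psi$. The condition $k\gtrsim n^{2/5}$ gives $1/k=O(\sigma_n)$, so the remainder in Proposition 1 is $o_P(\sigma_n)$. This proves Theorem 1.

Now take $t_n=t$, and subtract the two expansions in Proposition 1:
$$
F_k^*(t)-F_k(t)=(P_n^*-P_n)\Psi+o_P(\sigma_n).
$$
By Markov's inequality, the remainder is also negligible under $\mathbb P^*$, in probability. Since $\sup\Psi^2/(nP\Psi^2)\to0$, the sample variance of $\Psi$ divided by $P\Psi^2$ tends to one in probability. The Berry–Esseen theorem under $\mathbb P^*$ now gives Theorem 2. ∎

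## Appendix C. Proof of Corollary 1

Write $\sigma_n=\sigma_n(t_\alpha)$. Fix $y$, and put $t_n=F^{-1}(\alpha+y\sigma_n)$. For large $n$,
$$
F(\hat t_\alpha)\le\alpha+y\sigma_n\iff F_k(t_n)\ge\alpha\iff F_k(t_n)-F(t_n)\ge-y\sigma_n .
$$
By Theorem 1, this event has probability tending to $\Phi(y)$.

Similarly, $F(\widehat L)\le\alpha$ holds exactly when $\mathbb P^*\{F_k^*(t_\alpha)\ge\alpha\}\ge\alpha'$. By Theorem 2, this bootstrap probability equals
$$
\Phi\big(\{F_k(t_\alpha)-\alpha\}/\sigma_n\big)+o_P(1).
$$
By Theorem 1 it converges in law to a uniform variable, which exceeds $\alpha'$ with probability $1-\alpha'$. ∎

## Appendix D. Proof of Theorem 3

Use the scale of Appendix A, with $\widehat P=P_n$ and $\kappa=1/10$. We need only Lemma 1, (2) and (5)–(7), none of which restricts $k$.

The observed endpoints partition $(0,1]$. With probability tending to one, every piece has length at least $n^{-3}$. Let $G$ spread the mass that $\widehat F_n$ gives to each piece uniformly over that piece. Then $R(G)=R(\widehat F_n)$.

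The image $q$ of $G$ is a probability density that is constant on the pieces, so $\mathrm{KL}(q,f_0)=O_P(\log n)$. Summing (7) and using (6),
$$
R_k-R(\widehat F_n)=O_P(k^{-1}\log n)=o_P(n^{-2/3}).
$$

Put $D=F_k-\widehat F_n$. The second derivative of $-\log$ is at least one on $(0,1]$, and $\widehat F_n$ minimizes $R$. Evaluating $R$ at the midpoint of $F_k$ and $\widehat F_n$ therefore gives
$$
P_nD(I)^2\le4\{R_k-R(\widehat F_n)\}=o_P(n^{-2/3}).
$$

It remains to pass from $P_n$ to $P$. Let $g(I)$ be $D(I)$ truncated to $[-\vartheta,\vartheta]$, with $\vartheta=n^{-1/10}$, and put $X=n^{1/3}\int_a^b|D|$. By Lemma 1 and (5) with $\ell=n^{-1/3}$,
$$
|(P_n-P)[D(I)g(I)]|=O_P\big(\vartheta^{1/2}n^{\kappa/3}\big)\,n^{-2/3}(1+X)=o_P(n^{-2/3})(1+X).
$$
Since $0\le D(I)g(I)\le D(I)^2$, we obtain $P[Dg]=o_P(n^{-2/3})(1+X)$. By (2),
$$
\int_a^b|D|\lesssim P|D(I)|\le(P[Dg])^{1/2}+\vartheta^{-1}P[Dg].
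$$
Thus $X\le o_P(1)(1+X)$, and so $X=o_P(1)$. ∎
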